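# The Dual Bellman Equation with Conic Confidence Sets: A Counterexample and Short Proofs of Two Corrected Forms

Claude

*Autonomous unpublished manuscript*

***Abstract*— Yang's dual Bellman equation is a semi-infinite program for distributionally robust control with convex costs, affine dynamics and nested conic confidence sets. We show that it is false as stated, and we give elementary proofs of two corrections. The first keeps the original hypotheses and imposes each constraint only on the corresponding cell of the confidence sets. Its proof needs only finite linear programming duality. The second imposes each constraint on the corresponding confidence set and assumes *interior nesting*, meaning that smaller sets lie in the interiors of larger ones. Its proof uses no duality theorem and gives the worst-case expectation in closed form. Under interior nesting, we also determine exactly when the original equation holds. An inventory example shows that it can select a suboptimal control.**

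## I. Introduction

In distributionally robust control, each step of dynamic programming requires a maximization over probability measures. It is therefore useful to replace this step by a minimization over finitely many multipliers. The main result of Yang [1, Theorem 2] proposes such a replacement when the disturbance is described by probability bounds on nested conic sets.

That theorem cannot be proved as stated, because it is false. In a one-stage scalar problem satisfying all of its hypotheses, the value function equals $3/2$ while the proposed program has value at least $2$. We therefore ask which nearby statements are true and how simply they can be proved.

The closest earlier work is that of Wiesemann, Kuhn and Sim [2], who treat single-stage problems with piecewise affine losses under interior nesting. Yu and Xu [3] apply their method to Markov decision processes. The arguments in [1]–[3] rest on duality for linear programs over measures, under a Slater-type condition [4], and then dualize a second time. For a single chain of sets with lower probability bounds, Xu and Mannor [5] reduce the worst case to a weighted combination of the sets. Reducing probability bounds to a finite linear program over the cells of a partition is classical [6], and Zhang and Zhu [7] recently used this reduction for nested conformal regions. Bertsimas *et al.* [8] accommodate weak nesting through a different ambiguity set.

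Besides the counterexample, this paper has three results.

1. Under the hypotheses of [1], the equation becomes true when each constraint is restricted to its own cell (Theorem 1). The cell constraints occur as an intermediate step in [1] and [2]. We obtain them by the classical finite reduction, with no Slater condition.
2. Under interior nesting as well, it becomes true when one index is changed (Theorem 2). We write down a worst-case distribution and optimal multipliers explicitly, so no duality theorem is needed. The resulting formula extends the weighting in [5] from chains to trees with two-sided bounds.
3. Under interior nesting, we compute the value of the uncorrected program and characterize when it is exact (Theorem 3).

The boundary argument in Theorem 2 is taken from [2]. That paper also allows expectation constraints, which are absent from [1] and are not covered here.

Section II states the problem, and Section III treats the value function and the counterexamples. Section IV proves the three theorems. Section V gives the inventory example.

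We write $K^*$ for the dual of a cone $K$, $\delta_w$ for the unit mass at $w$, and $z_+:=\max\{z,0\}$.

## II. Problem Setup

### A. Dynamics and Ambiguity Sets

Consider the system $x_{t+1}=f(x_t,u_t,w_t)$ with $x_t\in\mathbb R^n$, $u_t\in\mathbb U(x_t)\subseteq\mathbb R^m$ and $w_t\in\mathbb R^l$. The law of $w_t$ belongs to the set of Borel probability measures

$$\mathbb D:=\{\mu \mid \underline p^i\le\mu(\mathcal C^i)\le\overline p^i,\ i=1,\dots,N\},\qquad \mathcal C^i:=\{w\mid \mathbf d^i-\mathbf C^iw\in K^i\},$$

where each $K^i$ is a proper cone. These data may depend on $t$, but we suppress that index. As in [1], the value function is defined by $v_T:=q$ and

$$v_t(x):=\inf_{u\in\mathbb U(x)}\Big[r(x,u)+\sup_{\mu\in\mathbb D}\int g_u\,d\mu\Big],\qquad g_u(w):=v_{t+1}(f(x,u,w)).\tag{1}$$

We write $j\prec i$ if $\mathcal C^j\subsetneq\mathcal C^i$, and $j\preceq i$ if $j\prec i$ or $j=i$.

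**Assumption 1.** *At every stage:*

- (i) *$r$ and $q$ are real-valued and convex, and $f$ is affine;*
- (ii) *each $\mathbb U(x)$ is nonempty and compact, and $\{(x,u)\mid u\in\mathbb U(x)\}$ is convex;*
- (iii) *$S:=\mathcal C^N$ is compact, $\underline p^N=\overline p^N=1$, and $\mathbb D\neq\emptyset$;*
- (iv) *for $i\ne j$, we have $i\prec j$, $j\prec i$, or $\mathcal C^i\cap\mathcal C^j=\emptyset$.*

Assumptions 1–3 of [1], where $\mathbb U(x)\neq\emptyset$ is implicit, imply Assumption 1. They also require costs that are bounded below, continuity conditions, and a measure meeting all nondegenerate probability bounds strictly. We do not use these extra requirements.

The next condition is the form of nesting used in [2], [3]. We invoke it only where stated.

**Assumption 2** (Interior Nesting)**.** *At every stage, each $\mathcal C^i$ is a nonempty subset of $S$, and $j\prec i$ implies $\mathcal C^j\subseteq\operatorname{int}\mathcal C^i$.*

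### B. The Dual Program

For $\kappa,\lambda\in\mathbb R^N_+$, let

$$\Phi:=\sum_j(\overline p^j\kappa^j-\underline p^j\lambda^j),\qquad s_i:=\sum_{j\succeq i}(\kappa^j-\lambda^j).$$

Given sets $W^1,\dots,W^N$, consider the program

$$\begin{aligned}\inf_{u,\kappa,\lambda,\nu}\quad& r(x,u)+\Phi\\ \text{s.t.}\quad&(\mathbf C^iw-\mathbf d^i)^\top\nu^i+s_i\ge g_u(w)\quad\forall w\in W^i,\ \forall i,\\ &u\in\mathbb U(x),\quad \kappa,\lambda\in\mathbb R^N_+,\quad \nu^i\in K^{i*}.\end{aligned}\tag{2}$$

Theorem 2 of [1] asserts that (2) has value $v_t(x)$ when $W^i=S$ for all $i$.

By the definition of the dual cone,

$$(\mathbf C^iw-\mathbf d^i)^\top\nu^i\le0\qquad\forall w\in\mathcal C^i.\tag{3}$$

Hence, whenever $W^i\subseteq\mathcal C^i$, we may take $\nu^i=0$, and the $i$th constraint becomes $s_i\ge g_u$ on $W^i$.

## III. The Value Function and Two Counterexamples

### A. Convexity

The following lemma contains [1, Proposition 3]. We prove it to keep the paper self-contained.

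**Lemma 1.** *Under Assumption 1, each $v_t$ is finite, convex and continuous, and the infimum in (1) is attained.*

*Proof.* A finite convex function on a Euclidean space is continuous, so $v_T=q$ has the three properties. Suppose that $v_{t+1}$ has them. The bracket in (1) is finite, because $\mathbb D$ is nonempty and its members are carried by the compact set $S$. It is convex in $(x,u)$, as a supremum of convex functions. It is therefore continuous and attains its minimum on $\mathbb U(x)$.

A convex combination of minimizers at two states is admissible at the same combination of the states. Thus $v_t$ is finite and convex, and hence continuous. □

### B. Failure of the Original Equation

In both examples, $T=1$, $N=2$, all variables are scalar, and

$$f(x,u,w)=x+u+w,\quad \mathbb U(x)=\{0\},\quad r=0,\quad q(x)=|x|,\quad \underline p^1=\overline p^1=\tfrac12 .$$

An interval $[\alpha,\beta]$ is represented by $\mathbf C=(1,-1)^\top$, $\mathbf d=(\beta,-\alpha)^\top$ and $K=\mathbb R^2_+$. At $x=0$ we have $g_0(w)=|w|$ and $\Phi=(s_1+s_2)/2$.

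Both examples satisfy all hypotheses of [1]. In particular, $\int h(x+u+w)\,d\mu(w)$ is jointly continuous in $(x,u,\mu)$ for bounded continuous $h$, with the weak topology on $\mathbb D$. Strict feasibility reduces to $\mathbb D\neq\emptyset$.

**Example 1** (The theorem in [1] is false)**.** Let $\mathcal C^1=[-1,1]$ and $S=[-2,2]$, so that Assumption 2 also holds. Half of the mass lies in $\mathcal C^1$ and half in $S\setminus\mathcal C^1$. Therefore

$$v_0(0)=\tfrac12\cdot1+\tfrac12\cdot2=\tfrac32 .$$

Now take $W^i=S$ in (2). The left side of the $i$th constraint is affine in $w$. It is at least $2$ at $w=\pm2$, and hence also at $w=0$. Since $0\in\mathcal C^i$, (3) gives $s_i\ge2$ for $i=1,2$. Thus (2) has value at least $2$.

The proof in [1] fails where it replaces the maximum of $g_u$ over $\mathcal C^i$ by a Lagrangian dual. This is the maximization of a convex function, so there can be a duality gap. The corresponding step is valid in [3], where the loss is affine, and in [2], where each affine piece has its own multiplier.

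**Example 2** (Proper inclusion is not enough)**.** Let $\mathcal C^1=[1,2]$ and $S=[0,2]$. Half of the mass lies in $[1,2]$ and half in $[0,1)$, so again $v_0(0)=3/2$. The point $w=2$ belongs to both confidence sets. By (3), it forces $s_1,s_2\ge2$ even if we only take $W^i=\mathcal C^i$. Thus Assumption 2 cannot be dropped from Theorem 2 below.

## IV. Corrected Reformulations

### A. Cells and Weak Duality

Define the *cells*

$$Z^i:=(S\cap\mathcal C^i)\setminus\bigcup_{j\prec i}\mathcal C^j .$$

By Assumption 1(iv), the confidence sets containing a point $w\in S$ form a chain. We have $w\in Z^i$ exactly when $\mathcal C^i$ is the smallest member of this chain. Hence the cells partition $S$, although some may be empty, and

$$\text{for } w\in Z^i:\qquad w\in\mathcal C^j\iff i\preceq j.\tag{4}$$

Suppose that $s_i\ge g_u$ on $Z^i$ for all $i$. By (4), this says that $g_u\le\sum_j(\kappa^j-\lambda^j)\mathbf 1_{\mathcal C^j}$ on $S$. Integration gives

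$$\int g_u\,d\mu\le\sum_j(\kappa^j-\lambda^j)\,\mu(\mathcal C^j)\le\Phi\qquad\forall\mu\in\mathbb D.\tag{5}$$

### B. Dual Bellman Equation under the Original Hypotheses

We use the duality theorem of finite linear programming [9]: if a linear program has a finite optimal value, then its dual attains the same value.

**Theorem 1.** *Suppose that Assumption 1 holds. For all $t<T$ and all $x$, program (2) with $W^i=Z^i$ has value $v_t(x)$, and this value is attained.*

*Proof.* Fix $u$. Let $J:=\{i\mid Z^i\ne\emptyset\}$, and for $i\in J$ let $m_i:=\sup_{Z^i}g_u$, which is finite by Lemma 1. Consider

$$L:=\max\Big\{\sum_{i\in J}p_im_i\ \Big|\ p\ge0,\ \ \underline p^j\le\sum_{i\in J,\ i\preceq j}p_i\le\overline p^j\ \ \forall j\Big\}.$$

By (4), the cell masses of any $\mu\in\mathbb D$ are feasible, and the constraint $j=N$ reads $\sum_i p_i=1$. So $L$ is finite.

For any feasible $p$ and any points $w_i\in Z^i$, (4) shows that $\sum_ip_i\delta_{w_i}\in\mathbb D$. Hence $L\le\sup_{\mu\in\mathbb D}\int g_u\,d\mu$. The dual linear program is

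$$L=\min\{\Phi\mid \kappa,\lambda\ge0,\ s_i\ge m_i\ \forall i\in J\},$$

so (5) gives the reverse inequality. By (3), this dual is the minimization over the multipliers in (2). Add $r(x,u)$ and minimize over $u$, using Lemma 1 for attainment. □

Since $Z^i\subseteq S$, the program in [1] has more constraints than the one in Theorem 1. Its value is therefore always an upper bound on $v_t(x)$.

### C. Dual Bellman Equation under Interior Nesting

Under interior nesting, the adversary gives each confidence set as little mass as the lower bounds permit. Working from the smallest sets outward, define

$$a_i:=\Big(\underline p^i-\sum_{j\prec i}a_j\Big)_+,\qquad b_i:=\sum_{j\preceq i}a_j .\tag{6}$$

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold. Then $\underline p^i\le b_i\le\overline p^i$ for all $i$. Moreover, if real numbers $M_1,\dots,M_N$ satisfy $M_j\le M_i$ whenever $j\prec i$, then*

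$$\min\{\Phi\mid\kappa,\lambda\ge0,\ s_i\ge M_i\ \forall i\}=\sum_ia_iM_i .$$

*Proof.* By (6), $b_i=\max\{\underline p^i,\sum_{j\prec i}a_j\}$, and $b_i=\underline p^i$ if $a_i>0$. The maximal confidence sets properly contained in $\mathcal C^i$ are disjoint, and $\sum_{j\prec i}a_j$ is the sum of their $b$-values. For any $\mu\in\mathbb D$, induction therefore gives $b_i\le\mu(\mathcal C^i)\le\overline p^i$.

It follows that all feasible $\kappa,\lambda$ satisfy

$$\Phi\ \ge\ \sum_jb_j(\kappa^j-\lambda^j)\ =\ \sum_ia_is_i\ \ge\ \sum_ia_iM_i .\tag{7}$$

To attain equality, we work from the largest set inward. Choose $\kappa^N,\lambda^N\ge0$ with $s_N=M_N$. For $i\ne N$, let $i^+$ index the smallest confidence set properly containing $\mathcal C^i$, and put

$$\kappa^i:=0,\qquad \lambda^i:=\begin{cases}s_{i^+}-M_i&\text{if }a_i>0,\\0&\text{otherwise,}\end{cases}$$

so that $s_i=s_{i^+}-\lambda^i$. Inductively, $s_{i^+}\ge M_{i^+}\ge M_i$. Hence $\lambda^i\ge0$ and $s_i\ge M_i$, and the multipliers are feasible.

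If $a_i>0$, then $s_i=M_i$, so the last inequality in (7) is tight. The first is tight because $\underline p^N=b_N=\overline p^N$ and because, for $i\ne N$, we have $\kappa^i=0$, with $\lambda^i>0$ only if $b_i=\underline p^i$. □

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. For all $t<T$ and all $x$, program (2) with $W^i=\mathcal C^i$ has value $v_t(x)$, and this value is attained. Moreover,*

$$v_t(x)=\min_{u\in\mathbb U(x)}\Big[r(x,u)+\sum_ia_i\max_{w\in\mathcal C^i}g_u(w)\Big].\tag{8}$$

*Proof.* Fix $u$ and let $M_i:=\max_{\mathcal C^i}g_u$. A line through a maximizer meets $\mathcal C^i$ in a segment. By convexity, one endpoint $w_i$ of this segment is also a maximizer. Since $w_i$ lies on the boundary of $\mathcal C^i$, Assumption 2 gives $w_i\in Z^i$.

By (4), the measure $\mu^\star:=\sum_ia_i\delta_{w_i}$ satisfies $\mu^\star(\mathcal C^j)=b_j$. So $\mu^\star\in\mathbb D$ by Lemma 2. Using (5) and then Lemma 2 again, we obtain

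$$\sum_ia_iM_i=\int g_u\,d\mu^\star\le\sup_{\mu\in\mathbb D}\int g_u\,d\mu\le\min\{\Phi\mid\kappa,\lambda\ge0,\ s_i\ge M_i\ \forall i\}=\sum_ia_iM_i .$$

All of these quantities are therefore equal. By (3), the minimum in this display is the minimization over the multipliers in (2). Add $r(x,u)$ and minimize over $u$, using Lemma 1 for attainment. □

Thus, under interior nesting, it suffices to replace "$\forall w\in\mathcal C^N$" by "$\forall w\in\mathcal C^i$" in the theorem of [1]. The weights $a_i$ do not depend on the state, the control or the costs. The upper bounds $\overline p^i$ matter only in deciding whether $\mathbb D$ is empty.

### D. When the Original Equation Is Exact

This subsection is not needed for Theorems 1 and 2. Define the concave envelope of $g_u$ on $S$ by

$$\hat g_u(w):=\inf\{h(w)\mid h\text{ affine},\ h\ge g_u\text{ on }S\},\qquad w\in S.$$

It is concave and upper semicontinuous, and $g_u\le\hat g_u\le\max_Sg_u$. The link between Lagrangian duals and envelopes is classical [10].

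We use the following case of Sion's minimax theorem [11]. Let $X$ and $Y$ be nonempty convex subsets of Euclidean spaces, with $X$ compact. If $H:X\times Y\to\mathbb R$ is concave and upper semicontinuous in its first argument and affine in its second, then $\inf_Y\sup_XH=\sup_X\inf_YH$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. Program (2) with $W^i=S$ has value*

$$\min_{u\in\mathbb U(x)}\Big[r(x,u)+\sum_ia_i\max_{w\in\mathcal C^i}\hat g_u(w)\Big].\tag{9}$$

*If $\underline p^i=0$ for all $i\ne N$, this equals $v_t(x)$. Otherwise, it equals $v_t(x)$ if and only if $g_u$ is affine on $S$ for some minimizer $u$ of (1).*

*Proof.* Fix $u$ and let $\hat M_i:=\max_{\mathcal C^i}\hat g_u$. The left side of the $i$th constraint is affine in $w$, so it dominates $g_u$ on $S$ exactly when it dominates $\hat g_u$. Since $K^{i**}=K^i$, the infimum of $(\mathbf d^i-\mathbf C^iw)^\top\nu$ over $\nu\in K^{i*}$ is $0$ for $w\in\mathcal C^i$ and $-\infty$ otherwise. Sion's theorem gives

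$$\inf_{\nu\in K^{i*}}\max_{w\in S}\big[\hat g_u(w)+(\mathbf d^i-\mathbf C^iw)^\top\nu\big]=\hat M_i .$$

So a feasible $\nu^i$ exists if $s_i>\hat M_i$, and only if $s_i\ge\hat M_i$. Adding $\epsilon$ to $\kappa^N$ raises $\Phi$ and every $s_i$ by $\epsilon$, so the two conditions give the same infimum. By Lemma 2, this infimum is $\sum_ia_i\hat M_i$.

The bound $|\hat g_u-\hat g_{u'}|\le\max_S|g_u-g_{u'}|$ shows that $\hat M_i$ is continuous in $u$. The minimum over $u$ is therefore attained, which proves (9).

With $M_i$ and $w_i$ as in the proof of Theorem 2, the bracket in (9) exceeds the bracket in (8) by

$$\Delta(u):=\sum_ia_i(\hat M_i-M_i)\ge0 .$$

Both minima are attained, so they agree exactly when $\Delta(u)=0$ at some minimizer of (1). If $\underline p^i=0$ for all $i\ne N$, then only $a_N$ is nonzero. Since $\hat M_N=M_N$, we get $\Delta\equiv0$.

Otherwise, $a_k>0$ for some $k\ne N$. If $g_u$ is affine on $S$, then $\hat g_u=g_u$ and $\Delta(u)=0$. Conversely, $\Delta(u)=0$ gives $\hat M_k=M_k$, and hence $\hat g_u(w_k)=g_u(w_k)$. The nonnegative concave function $\hat g_u-g_u$ then vanishes at $w_k\in\operatorname{int}S$, so it vanishes on all of $S$. Thus $g_u$ is both convex and concave on $S$, and is affine there. □

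## V. Application to Inventory Control

Consider one period of an inventory problem with $x_1=x_0+u_0-w_0$, $x_0=0$, $\mathbb U=[0,10]$, $r=0$ and $q(x)=|x|$. Demand lies in $S=[0,10]$, and it falls in $\mathcal C^1=[1,3]$ with probability between $3/4$ and $1$. The hypotheses of [1] and Assumption 2 hold, and (6) gives $(a_1,a_2)=(3/4,1/4)$.

By the proof of Theorem 2, the worst-case cost of ordering $u$ is

$$F(u)=\tfrac34\big(1+|u-2|\big)+\tfrac14\big(5+|u-5|\big).$$

The optimal order is $u=2$, with cost $11/4$.

The concave envelope of $w\mapsto|u-w|$ on $S$ is the chord $u+(1-u/5)w$. By Theorem 3, the uncorrected program instead minimizes

$$\hat F(u)=\begin{cases}\frac{19}4+\frac{u}{20},&0\le u\le5,\\[2pt] \frac34+\frac{17u}{20},&5\le u\le10.\end{cases}$$

It orders nothing, and this decision has worst-case cost $F(0)=19/4$. The gap thus affects the control as well as the reported value.

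## VI. Conclusion and Future Work

The dual Bellman equation of [1] gives an upper bound on the value function but is not an identity in general. Restricting its constraints to cells makes it exact under the original hypotheses. Under interior nesting, restricting them to the confidence sets also makes it exact, and an explicit measure and explicit multipliers prove this directly.

Formula (8) still requires maximizing a convex function over each confidence set. For polytopes given by their vertices, this takes finitely many evaluations. Efficient methods for more general conic sets are a natural subject for further work.
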